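# A Short Proof of the Gradient Error Bound for Kernel-Based Function Approximation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the bound of Weekers, Saccon, and van de Wouw on the gradient error of minimum-norm kernel interpolation. The bound concerns exact samples of a function of bounded norm in the reproducing kernel Hilbert space of a strictly positive definite, twice continuously differentiable kernel, on an input set contained in the closure of its interior. We subtract from the unknown function a difference quotient that vanishes at the sampled inputs. The result still interpolates the data, so its norm is at least the minimal one. Expanding the square and letting the step tend to zero gives the bound. The derivative reproducing property is not needed, and differentiability of the unknown function follows from the same inequality. The proof also dispenses with an invertibility assumption made in the original argument.**

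## I. Introduction

Kernel-based extremum-seeking control (KB-ESC) fits a kernel interpolant to past measurements of a performance function. When the fit is good enough, the gradient of the interpolant is used instead of new measurements. To decide when this is safe, Weekers, Saccon, and van de Wouw [1, Theorem 1] bound the gradient error in terms of the data, the kernel, and a bound on the norm of the performance function in the reproducing kernel Hilbert space (RKHS). Their later work [2] treats dynamical systems and obtains less conservative tests by convex optimization.

The proof in [1] adapts an argument for function values from [3]. It adds a virtual gradient observation, invokes the derivative reproducing property and a representer theorem for derivative data [4], and inverts an augmented Gram matrix blockwise. That matrix is assumed to be invertible, which does not follow from the hypotheses of the theorem.

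A shorter route is classical. One represents the derivative by an element of the RKHS, projects that element, and applies the hypercircle inequality of Golomb and Weinberger [5]. Related derivative bounds are obtained through such error functionals in [6, Theorem 11.4] and [7], and a version with a trace in place of the largest eigenvalue appears in [8, Lemma 1]. This is the simplest earlier route known to us. However, it also rests on the derivative reproducing property, which is a theorem in its own right [4], [9, Lemma 4.34 and Corollary 4.36], [10, Theorem 2].

The goal of this paper is a complete proof that does without that theorem. It simplifies the earlier proofs in three ways. Firstly, the estimate comes from a single comparison in the minimization problem that defines the interpolant. Secondly, we make this comparison before taking a limit, so only two real-valued expressions have to converge. No element of the RKHS representing a derivative is constructed. Thirdly, the estimate itself shows that the gradient of the performance function exists.

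We claim no novelty for the inequality or for the individual tools. The norm comparison is a variational form of the idea in [5]. The residual kernel used below is the power kernel of [11], also known as the Gaussian-process posterior covariance. Bounding increments through the kernel is standard [12, Proposition 3.1], as are the double integral for a second difference (used in [10]) and the passage from kernel sums to their limits (used in [13]). Our contribution is to arrange these tools so that the derivative reproducing property drops out.

Section II states the problem. Section III gives the proof and compares it with the classical one. Section IV examines two examples, and Section V concludes.

## II. Problem Formulation

Consider an unknown performance function $f:\Theta\to\mathbb{R}$, with $\Theta\subset\mathbb{R}^n$. It has been measured exactly at pairwise distinct inputs $\Omega=\{\theta_1,\dots,\theta_N\}\subset\Theta$. For any function $g$ on $\Theta$, we write $g(\Omega):=[g(\theta_1)\ \cdots\ g(\theta_N)]^\top$, so the measurements are $\mathbf y:=f(\Omega)$. The problem is to bound $\|\nabla f(\theta)-\nabla m(\theta)\|$, where $m$ is the interpolant defined in Section III-A and $\|\cdot\|$ is the Euclidean norm.

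The meaning of derivatives on a non-open set $\Theta$ is left implicit in [1]. We use the usual convention.

*Assumption 1:* The set $\Theta$ is contained in the closure of its interior. A function on $\Theta$, or on $\Theta\times\Theta$, is called $C^k$ if it is continuous, is $C^k$ in the interior, and its derivatives up to order $k$ extend continuously to the whole set. At boundary points, derivatives mean these extensions.

This covers all open sets and their closures. Neither convexity nor boundedness is required.

## III. Gradient Error Bound by Norm Comparison

We first fix the notation, then prove the bound, and finally discuss what the proof saves.

### A. Preliminaries of kernel-based function approximation

*Definition 1:* A kernel is a symmetric function $\kappa:\Theta\times\Theta\to\mathbb{R}$ whose Gram matrix at any finite set of pairwise distinct inputs is positive definite.

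Let $\kappa$ be a $C^2$ kernel and $\mathcal H$ its RKHS [14]. We call finite linear combinations of the functions $\kappa(\cdot,\theta)$ *kernel sums*. They are $C^1$. (If $\theta$ is a boundary point, approach it by interior points and use continuity of $\kappa$ and its derivatives.) We need only the two defining properties of $\mathcal H$: kernel sums are dense in it, and

$$g(\theta)=\langle g,\kappa(\cdot,\theta)\rangle_{\mathcal H}\qquad\text{for all } g\in\mathcal H,\ \theta\in\Theta. \tag{1}$$

Let $\mathbf K:=[\kappa(\theta_i,\theta_j)]_{i,j}$ and $\mathbf k_\Omega(\cdot):=[\kappa(\cdot,\theta_1)\ \cdots\ \kappa(\cdot,\theta_N)]$. The approximation of $f$ is

$$m:=\operatorname*{argmin}\big\{\|g\|_{\mathcal H}^2 : g\in\mathcal H,\ g(\Omega)=\mathbf y\big\}, \tag{2}$$

and it is given by

$$m(\cdot)=\mathbf k_\Omega(\cdot)\mathbf K^{-1}\mathbf y. \tag{3}$$

Indeed, the function (3) is feasible in (2). For any feasible $g$, the difference $g-m$ vanishes on $\Omega$ and so is orthogonal to $m$ by (1). Hence $\|g\|_{\mathcal H}^2=\|m\|_{\mathcal H}^2+\|g-m\|_{\mathcal H}^2$.

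Define the residual kernel

$$r(\theta,\theta'):=\kappa(\theta,\theta')-\mathbf k_\Omega(\theta)\mathbf K^{-1}\mathbf k_\Omega(\theta')^\top .$$

Each $r(\cdot,\theta)$ is a kernel sum. It vanishes on $\Omega$, because $\mathbf k_\Omega(\theta_i)$ is the $i$-th row of $\mathbf K$. By (1),

$$\langle g,r(\cdot,\theta)\rangle_{\mathcal H}=g(\theta)-\mathbf k_\Omega(\theta)\mathbf K^{-1}g(\Omega)\qquad\text{for all } g\in\mathcal H. \tag{4}$$

We allow $N=0$, in which case $m=0$ and $r=\kappa$.

### B. Bound on the gradient approximation error

Let $\nabla\mathbf k_\Omega$ be the $n\times N$ matrix whose columns are the gradients of the functions $\kappa(\cdot,\theta_i)$. Let $\nabla^2\kappa$ be the $n\times n$ matrix of mixed derivatives of $\kappa$. Its $(i,j)$ entry is taken in coordinate $i$ of the first argument and coordinate $j$ of the second. With the same notation for $r$,

$$Q(\theta):=\nabla^2 r(\theta,\theta)=\nabla^2\kappa(\theta,\theta)-\nabla\mathbf k_\Omega(\theta)\mathbf K^{-1}\nabla\mathbf k_\Omega(\theta)^\top .$$

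This matrix is symmetric and continuous in $\theta$. The proof below shows that it is positive semidefinite. We write $\widetilde P_\Omega(\theta):=Q(\theta)^{1/2}$ and denote largest eigenvalues by $\bar\lambda(\cdot)$.

*Assumption 2:* $f\in\mathcal H$ and $\|f\|_{\mathcal H}\le\Gamma$.

*Theorem 1 (cf. [1, Theorem 1]):* Let $\kappa$ be a $C^2$ kernel, let Assumptions 1 and 2 hold, and let $m$ solve (2). Then $f$ is $C^1$ and, for every $\theta\in\Theta$,

$$\|\nabla f(\theta)-\nabla m(\theta)\|\le\bar\lambda\big(\widetilde P_\Omega(\theta)\big)\sqrt{\Gamma^2-\|m\|_{\mathcal H}^2}. \tag{5}$$

*Proof:* Suppose first that $f$ is $C^1$, and put $e:=f-m$. By continuity, it suffices to treat an interior point $\theta$. Fix $u\in\mathbb{R}^n$ and, for small $t>0$, let

$$\psi_t:=\frac{r(\cdot,\theta+tu)-r(\cdot,\theta)}{t}.$$

Since $\psi_t$ vanishes on $\Omega$, the function $f-\psi_t$ is feasible in (2). Therefore

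$$\|m\|_{\mathcal H}^2\le\|f-\psi_t\|_{\mathcal H}^2\le\Gamma^2-2\langle f,\psi_t\rangle_{\mathcal H}+\|\psi_t\|_{\mathcal H}^2. \tag{6}$$

Apply (4) with $g=f$ and with $g=\psi_t$. As $t\to0$, we get

$$\langle f,\psi_t\rangle_{\mathcal H}=\frac{e(\theta+tu)-e(\theta)}{t}\ \longrightarrow\ u^\top\nabla e(\theta)$$

and

$$\|\psi_t\|_{\mathcal H}^2=\frac{\psi_t(\theta+tu)-\psi_t(\theta)}{t}=\frac1{t^2}\int_0^t\!\!\int_0^t u^\top\nabla^2r(\theta+au,\theta+bu)\,u\;da\,db\ \longrightarrow\ u^\top Q(\theta)u .$$

In particular, $Q(\theta)$ is positive semidefinite, and (6) becomes

$$2u^\top\nabla e(\theta)-u^\top Q(\theta)u\le\Gamma^2-\|m\|_{\mathcal H}^2. \tag{7}$$

For any $\lambda>\bar\lambda(\widetilde P_\Omega(\theta))$, choose $u=\nabla e(\theta)/\lambda^2$. Since $u^\top Q(\theta)u\le\lambda^2\|u\|^2$, the left-hand side of (7) is at least $\|\nabla e(\theta)\|^2/\lambda^2$. Letting $\lambda$ decrease to $\bar\lambda(\widetilde P_\Omega(\theta))$ gives (5).

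It remains to show that every $f\in\mathcal H$ is $C^1$. A kernel sum $g$ is $C^1$, so the case just proved applies to it, with $N=0$ and $\Gamma=\|g\|_{\mathcal H}$. This and (1) give, respectively,

$$\|\nabla g(\theta)\|\le\bar\lambda\big(\nabla^2\kappa(\theta,\theta)\big)^{1/2}\|g\|_{\mathcal H},\qquad |g(\theta)|\le\kappa(\theta,\theta)^{1/2}\|g\|_{\mathcal H},$$

with factors that are continuous in $\theta$. Take kernel sums $g_k\to f$ in $\mathcal H$. Applied to $g_k-g_l$, these bounds show that $g_k$ and $\nabla g_k$ converge locally uniformly on $\Theta$. By (1), the limit of $g_k$ is $f$. Hence $f$ is $C^1$. ∎

*Remark 1:* Replacing $u$ by $su$ in (7) and optimizing over $s\in\mathbb{R}$ gives the directional bound

$$|u^\top\nabla e(\theta)|\le\|\widetilde P_\Omega(\theta)u\|\sqrt{\Gamma^2-\|m\|_{\mathcal H}^2}.$$

The classical route yields this refinement too.

### C. Comparison with the classical proof

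The derivative reproducing property states that, at an interior point $\theta$, the derivative $\xi$ of $\kappa(\cdot,\theta)$ with respect to $\theta$ in a direction $u$ lies in $\mathcal H$, and that $u^\top\nabla g(\theta)=\langle g,\xi\rangle_{\mathcal H}$ for every $g\in\mathcal H$. Written out in full, with this property established as in [10], the classical proof has four stages:

1. Compute the limit of the inner products of two difference quotients of the kernel with independent steps, and deduce that the quotients converge in $\mathcal H$.
2. Identify the limit as $\xi$, and deduce differentiability and the derivative reproducing property.
3. Project $\xi$ onto the orthogonal complement of the span of the $\kappa(\cdot,\theta_i)$, and compute the norm of the projection using the derivative reproducing property.
4. Pair this projection with $f-m$, and apply the Cauchy–Schwarz inequality and Pythagoras' theorem.

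The proof of Theorem 1 is about as long as stages 3 and 4, which are all that remains of the classical proof if stages 1 and 2 are cited. Yet it cites no result about derivatives in an RKHS. The reason is that (6) involves only the two numbers $\langle f,\psi_t\rangle_{\mathcal H}$ and $\|\psi_t\|_{\mathcal H}^2$. Whether $\psi_t$ converges in $\mathcal H$ is never asked, and neither completeness nor weak compactness in $\mathcal H$ is invoked.

## IV. Example Study

We consider two kernels on $\Theta=\mathbb{R}$. The first shows that the singular case can occur, and the second shows that (5) can be tight.

Firstly, let $\kappa(\theta,\theta')=\exp(-(\theta^3-\theta'^3)^2)$. This smooth function satisfies Definition 1, because the squared exponential kernel does and $\theta\mapsto\theta^3$ is injective. For every dataset, $\nabla\mathbf k_\Omega(0)=0$ and $\nabla^2\kappa(0,0)=0$. The augmented Gram matrix

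$$\begin{bmatrix}\mathbf K&\nabla\mathbf k_\Omega(0)^\top\\ \nabla\mathbf k_\Omega(0)&\nabla^2\kappa(0,0)\end{bmatrix}$$

thus has a zero row, so the inversion step of [1] is unavailable at $\theta=0$. The proof above applies unchanged and gives $f'(0)=m'(0)$.

Secondly, let $\kappa(\theta,\theta')=\exp(-(\theta-\theta')^2/\sigma^2)$ and $\Omega=\{0\}$, so that $Q(0)=2/\sigma^2$. Take $f=r(\cdot,a)$ with $a>0$, and put $z:=2a^2/\sigma^2$. Then $m=0$, and

$$\|f\|_{\mathcal H}^2=1-\exp(-z),\qquad f'(0)^2=\frac{2}{\sigma^2}\,z\exp(-z).$$

With $\Gamma=\|f\|_{\mathcal H}$, the squared ratio of the two sides of (5) at $\theta=0$ is $z/(\exp(z)-1)$, which tends to $1$ as $a\to0$. Hence the factor $\bar\lambda(\widetilde P_\Omega(\theta))$ cannot be reduced in general.

## V. Conclusion

We proved the gradient error bound underlying KB-ESC, for exact data and a strictly positive definite $C^2$ kernel, by comparing the minimum-norm interpolant with one explicit competitor. The argument uses the reproducing property for function values, the density of kernel sums, and elementary calculus. It also establishes that the gradient exists, and it covers the points at which the augmented Gram matrix is singular. Measurements with errors, as treated in [2], are outside the scope of this paper.

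## References

[1] W. Weekers, A. Saccon, and N. van de Wouw, "Data-efficient static cost optimization via extremum-seeking control with kernel-based function approximation," *62nd IEEE Conference on Decision and Control*, 2023.

[2] W. Weekers, A. Saccon, and N. van de Wouw, "Data-efficient extremum-seeking control using kernel-based function approximation," arXiv:2501.16921, 2025.

[3] E. T. Maddalena, P. Scharnhorst, and C. N. Jones, "Deterministic error bounds for kernel-based learning techniques under bounded noise," *Automatica*, vol. 134, p. 109896, 2021.

[4] D.-X. Zhou, "Derivative reproducing properties for kernel methods in learning theory," *Journal of Computational and Applied Mathematics*, vol. 220, pp. 456–463, 2008.

[5] M. Golomb and H. F. Weinberger, "Optimal approximation and error bounds," in *On Numerical Approximation*, R. E. Langer, Ed. University of Wisconsin Press, 1959, pp. 117–190.

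[6] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[7] O. Davydov and R. Schaback, "Error bounds for kernel-based numerical differentiation," *Numerische Mathematik*, vol. 132, pp. 243–269, 2016.

[8] K. Wu, K. Kim, R. Garnett, and J. R. Gardner, "The behavior and convergence of local Bayesian optimization," *Advances in Neural Information Processing Systems*, 2023, arXiv:2305.15572.

[9] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[10] F.-Z. El-Boukkouri, J. Garnier, and O. Roustant, "General reproducing properties in RKHS with application to derivative and integral operators," arXiv:2503.15922, 2025.

[11] M. Mouattamid and R. Schaback, "Recursive kernels," *Analysis in Theory and Applications*, vol. 25, pp. 301–316, 2009.

[12] C. Fiedler, "Lipschitz and Hölder continuity in reproducing kernel Hilbert spaces," arXiv:2310.18078, 2023.

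[13] J. C. Guella, "Operator valued positive definite kernels and differentiable universality," arXiv:2003.11199, 2020.

[14] N. Aronszajn, "Theory of reproducing kernels," *Transactions of the American Mathematical Society*, vol. 68, pp. 337–404, 1950.
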